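# Fundamental limits of low-rank matrix estimation from spectral summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a rank-one rectangular matrix in Gaussian noise when only part of the singular value decomposition of the data is available: a truncated SVD, the whitened matrix, or the two Gram matrices. For every summary of this kind, we prove that the limiting mutual information under i.i.d. priors is given by a two-dimensional variational formula. The summary enters the formula only through the corresponding quantity for Gaussian priors, which we compute in the three cases above. As a consequence, in the regime where estimation is possible but PCA fails, the signal can be recovered from the top $\delta n$ singular triples when $\delta$ is above an explicit critical fraction $\delta_c\in(0,1)$, and cannot be recovered when $\delta$ is below it.

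## 1 Introduction

Let $U\in\mathbb R^n$ and $V\in\mathbb R^m$ be independent, with i.i.d. coordinates of laws $P_U$ and $P_V$ and unit second moment. Let $Z$ have i.i.d. standard Gaussian entries, and consider the spiked model
$$Y=\sqrt{\lambda/n}\;UV^\top+Z,\qquad m/n\to\alpha .\tag{1}$$
Two ways of using $Y$ are well understood.

- PCA uses the top pair of singular vectors. By [3], their squared correlations with $U$ and $V$ converge to
$$q_u^0=\frac{(\alpha\lambda^2-1)_+}{\lambda(1+\alpha\lambda)},\qquad q_v^0=\frac{(\alpha\lambda^2-1)_+}{\alpha\lambda(1+\lambda)} .\tag{2}$$
- The Bayes estimator uses the whole matrix. Its error was predicted in [9] and established by Miolane [11]. It generally beats PCA. For some priors its threshold $\lambda_c(\alpha)$ is strictly below the spectral threshold $\alpha^{-1/2}$.

The information that PCA misses must lie in the rest of the SVD. Where exactly is it? One can ask how many singular vectors are needed, whether it matters which singular value each belongs to, and whether the relative signs of the left and right vectors matter. These questions correspond to three common reductions of a data matrix, all made without reference to the priors: truncating the SVD, whitening, and storing only $YY^\top$ and $Y^\top Y$.

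We answer them through a transfer formula (Theorem 1), valid for any summary obtained by forgetting the singular frames up to a group of rotations. It reduces general priors to Gaussian priors with side information. We solve the Gaussian problem for the three reductions in Theorem 2. It follows that $o(n)$ components are worth no more than the top one, and that a critical fraction of the spectrum is needed when $\lambda_c<\lambda<\alpha^{-1/2}$. Moreover, whenever $Y$ is informative and some prior is not standard Gaussian, each reduction strictly increases the optimal error. This holds even for the pair of Gram matrices, which determines $Y$ up to $n$ signs.

The closest earlier work is that of Monasson and Villamaina [12]. They computed by the replica method the information that an extensive number of sample eigenvectors carry about a spike, and showed how prior knowledge can exploit it. Nadakuditi [14] showed that, under structured noise, the informative component need not be the leading one. Zhong, Su and Fan [19] use the priors to denoise the leading singular vectors. To our knowledge, no rigorous limit was available for any of the three reductions with non-Gaussian priors.

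The form of our formula goes back to Opper and Winther [15] and to Reeves [17], who conjectured that Gaussian-noise transforms of the mutual information add up across Haar matrices. Spiked models with invariant noise, in which the whole matrix is observed, have been treated by the replica method in [2, 4]. Invariant linear regression was treated rigorously at high temperature in [10]. We do not use these results, and we need no high-temperature condition.

Our results concern rank one and exclude the single value $\alpha\lambda^2=1$. The exact errors are obtained with vanishing side information, which breaks the sign symmetry. The mutual information and the threshold $\delta_c$ are obtained without it. We make no claim about efficient algorithms.

## 2 Main results

### 2.1 Spectral summaries

We assume that $m\ge n$ and $\alpha\lambda^2\neq1$. The case $m<n$ follows by transposition, since the proofs allow $\lambda$ to be replaced by a convergent sequence. The priors have second moment $1$, positive variance and finite fourth moment. We write $\hat U=U/|U|$ and $\hat V=V/|V|$, with an arbitrary convention at $0$.

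Write $Y=\sqrt n\sum_{i\le n}s_ia_ib_i^\top$, where $s_1\ge\dots\ge s_n\ge 0$, $A=(a_i)\in O(n)$ and $B=(b_j)\in O(m)$. The pair $(A,B)$ is chosen uniformly among all valid ones.

**Definition 1.** Let $H=H_n$ be a closed subgroup of $O(n)\times O(m)$. The associated *spectral summary* is $T=(s,(A,B)H)$, that is, the singular values together with the coset of the frames.

In the following examples $e,e'$ range over diagonal sign matrices and $O,O'$ over orthogonal matrices of the appropriate sizes.

| Summary | Observed along with $s$ | Elements of $H$ |
|---|---|---|
| Full matrix | $Y$ | $(e,\ e\oplus O)$ |
| Truncated SVD | $\sum_{i\le r}s_ia_ib_i^\top$ | $(e\oplus O,\ e\oplus O')$, $e$ of size $r$ |
| Whitened matrix | $(YY^\top)^{-1/2}Y$ | $(O,\ O\oplus O')$ |
| Gram matrices | $YY^\top,\ Y^\top Y$ | $(e,\ e'\oplus O)$ |

For $\varepsilon\in\mathbb R_+^2$ let $S^\varepsilon=(\sqrt{\varepsilon_u}\,U+Z_u,\ \sqrt{\varepsilon_v}\,V+Z_v)$, with independent standard Gaussian noise. Define
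$$J_n(\varepsilon)=\tfrac1n I(U,V;T,S^\varepsilon).$$
We denote by $G_n(\varepsilon)$ the same quantity when $P_U=P_V=\mathcal N(0,1)$.

### 2.2 Effective scalar channel

For $X\sim P$ let $i_P(\gamma)=I(X;\sqrt\gamma X+Z)$, and let $\mathrm{mmse}_P(\gamma)$ be the corresponding minimal error. In the notation of [11], these are $\gamma/2-\psi_P$ and $1-F_P$. By [6, 7],
$$i_P'=\tfrac12\mathrm{mmse}_P,\qquad-\mathrm{mmse}_P'(\gamma)=\mathbb E\big[\mathrm{Var}(X\mid\sqrt\gamma X+Z)^2\big].\tag{3}$$
For $h\ge0$ set $g_h(\gamma)=\frac12\log\big(1+\frac\gamma{1+h}\big)$ and
$$\Theta_P(h)=\sup_{\gamma\ge0}\Big\{i_P(\gamma)-\tfrac12\log(1+h+\gamma)\Big\},\qquad \Lambda_P(h)=\sup_{\gamma\ge 0}\,(i_P-g_h)(\gamma)=\Theta_P(h)+\tfrac12\log(1+h).$$
The function $\Theta_P$ is convex, non-increasing and Lipschitz. Also $\Theta_P(0)=0$ and $\Lambda_P\ge0$. We abbreviate $\Theta_{P_U}$ to $\Theta_U$, and similarly for the other functions. The next lemma is the single-crossing property of [7].

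**Lemma 1.** *Let $i$ be $i_P$ or an average of functions $g_h$, and let $\chi(\gamma)=\frac1{2i'(\gamma)}-1-\gamma$. Then $\chi$ is non-negative and non-decreasing, and $(i-g_h)'(\gamma)$ has the sign of $h-\chi(\gamma)$. In particular, $i-g_{\chi(\gamma_0)}$ attains its maximum at $\gamma_0$.*

*Proof.* The function $v=2i'$ satisfies $v(0)\le1$. It also satisfies $-v'\ge v^2$, by (3) and Jensen's inequality. Finally, $2(i-g_h)'=(1+\chi+\gamma)^{-1}-(1+h+\gamma)^{-1}$. ∎

### 2.3 The transfer formula

**Theorem 1.** *Let $(H_n)$ be any sequence of closed subgroups such that $G_n$ converges pointwise to a function $G$. Then, for all $\varepsilon\in\mathbb R_+^2$,*
$$J_n(\varepsilon)\longrightarrow J(\varepsilon)=\min_{h\in\mathbb R_+^2}\big\{G(\varepsilon+h)+\Theta_U(h_u)+\alpha\Theta_V(h_v)\big\}.\tag{4}$$
*For bounded $\varepsilon$, all minimizers lie in a square $[0,R]^2$ that does not depend on $(H_n)$.*

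The functions $G_n$ are equi-Lipschitz and bounded at $0$, so the hypothesis always holds along subsequences. Theorem 1 is proved in Section 5. We write
$$\Phi(h)=G(h)+\Theta_U(h_u)+\alpha\Theta_V(h_v).$$

**Proposition 1 (Limit of the MMSE).** *Suppose that $G$ is $C^1$ on $\mathbb R_+^2$. Then $\Phi$ has a coordinatewise largest minimizer $h^*$. As $n\to\infty$ and then $t\downarrow0$,*
$$\tfrac1n\mathbb E\big|U-\mathbb E[U\mid T,S^{(t,t)}]\big|^2\to E_u:=2\partial_uG(h^*),\qquad \tfrac1m\mathbb E\big|V-\mathbb E[V\mid T,S^{(t,t)}]\big|^2\to E_v:=\tfrac2\alpha\partial_vG(h^*).$$
*The inner limit may be taken as either an upper or a lower limit.*

*Proof.* By the I-MMSE relation [6], both partial derivatives of $G_n$ are non-increasing in both variables, and the same holds for $G$. Hence $\Phi$ is submodular, and its minimizers form a compact lattice. By Danskin's theorem, the derivative of $J$ at $0$ in a direction $e\in\mathbb R_+^2$ is the minimum of $e\cdot\nabla G$ over this lattice, which is $e\cdot\nabla G(h^*)$. Concavity gives
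$$J_n(2t,t)-J_n(t,t)\le t\,\partial_uJ_n(t,t)\le J_n(t,t)-J_n(0,t),$$
and $2\partial_uJ_n$ is the first of the two errors. The second is treated in the same way. ∎

Consider unit vectors $x,y$ computed from $T$, possibly at random. We say that *recovery is possible* if, for some choice of $x,y$ and some $\theta>0$, the quantity $\max(|\langle x,\hat U\rangle|,|\langle y,\hat V\rangle|)$ exceeds $\theta$ with probability tending to $1$. Recovery is *impossible* if this quantity tends to $0$ in probability for every choice.

**Proposition 2.** *If $\min\Phi<\Phi(0)$, recovery is possible. If $G$ is $C^1$ and $E_u=E_v=1$, it is impossible.*

The proof is in Section 5.6.

### 2.4 Truncation, whitening and Gram matrices

Let $\mu$ be the limiting law of the singular values of $Z/\sqrt n$, which is supported on $[\sqrt\alpha-1,\sqrt\alpha+1]$. Put $\mathbf h=\mathrm{diag}(h_u,h_v)$ and
$$K(s)=\begin{pmatrix}1+\alpha\lambda&-\sqrt\lambda\,s\\-\sqrt\lambda\,s&1+\lambda\end{pmatrix},\qquad d(s)=\det K(s).$$
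On the support of $\mu$ we have $d\ge(1-\lambda\sqrt\alpha)^2>0$. We show in Appendix A that
$$\int\frac{1+\lambda}{d}\,d\mu=1-q_u^0,\qquad\int\frac{1+\alpha\lambda}{d}\,d\mu+\frac{\alpha-1}{1+\lambda}=\alpha(1-q_v^0).\tag{5}$$
Let $j(\rho)$ be the mutual information between a uniform sign $e$ and a pair of standard Gaussians with correlation $e\rho$.

**Theorem 2.** *For each of the four summaries, $G_n$ converges to the following $C^1$ function.*

*(a) Full matrix:*
$$G_Y(h)=\tfrac12\int\log\det(K+\mathbf h)\,d\mu+\tfrac{\alpha-1}2\log(1+\lambda+h_v).$$

*(b) Truncated SVD, with $r\ge1$ and $r/n\to\delta\in[0,1)$:*
$$G_\delta(h)=\tfrac12\int_{s>s_\delta}\log\det(K+\mathbf h)\,d\mu+\tfrac{1-\delta}2\log(\sigma_u^{-2}+h_u)+\tfrac{\alpha-\delta}2\log(\sigma_v^{-2}+h_v),$$
*where $\mu(s>s_\delta)=\delta$ and*
$$(1-\delta)\sigma_u^2=\int_{s\le s_\delta}\frac{1+\lambda}{d}\,d\mu,\qquad(\alpha-\delta)\sigma_v^2=\int_{s\le s_\delta}\frac{1+\alpha\lambda}{d}\,d\mu+\frac{\alpha-1}{1+\lambda}.$$

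*(c) Whitened matrix, with $p=\big(\sqrt{q_u^0},\sqrt{\alpha q_v^0}\big)^\top$ and $\Sigma=\int K^{-1}d\mu+pp^\top$:*
$$G_{\rm wh}(h)=\tfrac12\log\det(\Sigma^{-1}+\mathbf h)+\tfrac{\alpha-1}2\log(1+\lambda+h_v).$$

*(d) Gram matrices:*
$$G_{\rm Gr}(h)=G_Y(h)-\int\big[j(\rho_\infty)-j(\rho_h)\big]d\mu,$$
*where*
$$\rho_\infty^2=\frac{\lambda s^2}{(1+\lambda)(1+\alpha\lambda)},\qquad\rho_h^2=\frac{\lambda s^2h_uh_v}{(d+(1+\lambda)h_u)(d+(1+\alpha\lambda)h_v)} .$$

Theorem 2 is proved in Section 6. In case (a), formula (4) is another expression for the limit found in [11]. We set $G_1=G_Y$, and we write $\Phi_\delta$ for the potential built from $G_\delta$.

### 2.5 Consequences

**Corollary 1 (Few components).** *If $1\le r=o(n)$, then $E_u=\mathrm{mmse}_U(\gamma_u^0)$ and $E_v=\mathrm{mmse}_V(\gamma_v^0)$, where $\gamma^0=q^0/(1-q^0)$. These errors are the same as for $r=1$.*

*Proof.* By (5), $G_0(h)=\frac12\log(1+\gamma_u^0+h_u)+\frac\alpha2\log(1+\gamma_v^0+h_v)$. Lemma 1 gives $\min_h\{\frac12\log(1+\gamma+h)+\Theta_P(h)\}=i_P(\gamma)$. Therefore $J(\varepsilon)=i_U(\gamma^0_u+\varepsilon_u)+\alpha\, i_V(\gamma_v^0+\varepsilon_v)$. ∎

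**Lemma 2.** *Let $h\ne0$. Then $h\cdot\nabla G_\delta(h)$ is strictly decreasing in $\delta\in[0,1]$. Moreover, $\nabla G_{\rm wh}(h)$ and $\nabla G_{\rm Gr}(h)$ both differ from $\nabla G_Y(h)$.*

*Proof.* Let $f(x)=x/(1+h_ux)$, so that $[(K+\mathbf h)^{-1}]_{11}\le f((1+\lambda)/d)$. For $\delta'<\delta$,
$$2\partial_uG_{\delta'}-2\partial_uG_\delta\ge(1-\delta')f(\sigma_u'^2)-(1-\delta)f(\sigma_u^2)-\int_{s_\delta<s\le s_{\delta'}}f\Big(\frac{1+\lambda}d\Big)d\mu .$$
If $h_u>0$, then $f$ is strictly concave and the right side is positive by Jensen's inequality. The same argument applies to $\partial_v$.

For a centered Gaussian pair of covariance $C$, observed at signal strengths $h$, the optimal regression matrix is $(C^{-1}+\mathbf h)^{-1}\mathbf h^{1/2}$. The error $\mathrm{tr}(C^{-1}+\mathbf h)^{-1}$ is a minimum, over regression matrices, of affine non-decreasing functions of $C$. When $h\neq0$ and $C=K(s)^{-1}$, the optimal matrix varies with $s$. Hence
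$$\mathrm{tr}(\Sigma^{-1}+\mathbf h)^{-1}>\int\mathrm{tr}(K+\mathbf h)^{-1}d\mu,$$
which proves the claim for $G_{\rm wh}$.

The optimal matrix also changes under $s\mapsto-s$. Hiding the sign of the correlation therefore strictly increases the error. By the I-MMSE relation, the $\mu$-average of this increase is $2(\partial_u+\partial_v)(G_{\rm Gr}-G_Y)$. ∎

**Corollary 2 (Critical number of components).** *Let the priors be centered and let $\lambda_c(\alpha)<\lambda<\alpha^{-1/2}$. Then*
$$\delta_c=\inf\{\delta:\ \min\Phi_\delta<\Phi_\delta(0)\}$$
*lies in $(0,1)$. Recovery from the truncated SVD is possible for $\delta>\delta_c$ and impossible for $\delta<\delta_c$.*

*Proof.* Integrating Lemma 2 along a segment shows that, for $h\ne0$, the difference $\Phi_\delta(h)-\Phi_\delta(0)$ is strictly decreasing in $\delta$. So $\min\Phi_\delta<\Phi_\delta(0)$ for $\delta>\delta_c$. For $\delta<\delta_c$ it forces $h^*=0$, and then $E_u=E_v=1$ by (5). Proposition 2 applies in both cases.

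By [11], the limit of $\frac1nI(U,V;Y)$ for centered priors equals $\alpha\lambda/2$ below $\lambda_c$ and is smaller above it. For Gaussian priors the threshold is $\alpha^{-1/2}$. Thus $\min\Phi_1<\alpha\lambda/2=\Phi_1(0)$. Since $G_\delta\to G_1$ as $\delta\to1$, we get $\delta_c<1$.

For the lower bound, (3) gives $i_P(\gamma)\ge\gamma/2-\gamma^2\,\mathbb EX^4/4$, and so
$$\Lambda_P(h)\ge\frac{h^2}{4(1+h)^2\,\mathbb EX^4}.$$
The function $G_\delta(h)-G_\delta(0)-\frac12\log(1+h_u)-\frac\alpha2\log(1+h_v)$ vanishes at $0$ together with its gradient, and its Hessian is $O(\delta)$. Hence $\Phi_\delta(h)-\Phi_\delta(0)\ge(c-C\delta)|h|^2$ on $[0,R]^2$, which gives $\delta_c>0$. ∎

For discrete priors, $J(0)$ is at most the entropy of $P_U$ plus $\alpha$ times that of $P_V$. On the other hand, $G_\delta(0)>0$ for every $\delta>0$. An arbitrarily small fraction of the spectrum therefore suffices for priors of small enough entropy, whereas $o(n)$ components never suffice in this regime.

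**Corollary 3 (Strict loss).** *Suppose that at least one prior is not $\mathcal N(0,1)$, and that the errors $(E_u,E_v)$ for the full matrix are not $(1,1)$. Then, for each of the summaries (b), (c) and (d), at least one of the two errors is strictly larger than for the full matrix.*

*Proof.* We first check that the errors determine $h^*$. Optimality says that $-E_u/2$ is a subgradient of $\Theta_U$ on $\mathbb R_+$ at $h_u^*$, and $E_u>0$. If it were a subgradient at two points, $\Theta_U$ would be affine with negative slope between them. At an intermediate point, the supremum defining $\Theta_U$ cannot be approached as $\gamma\to\infty$, because $\Theta_U$ would then be constant to the right of that point. So the supremum is attained. A strictly convex function then touches an affine one from below at an interior point, which is impossible. The same argument applies to $h_v^*$.

Equal errors would thus give a common $h^*$ with $\nabla G(h^*)=\nabla G_Y(h^*)$. Lemma 2 then forces $h^*=0$.

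Suppose for instance that $P_U\ne\mathcal N(0,1)$. The function $\frac12\log(1+\gamma)-i_U(\gamma)$ is non-decreasing, and positive for $\gamma>0$. The maximizers in $\Theta_U(h)$ therefore tend to $0$ with $h$, and $\Theta_U'(0^+)=-\frac12$. Optimality of $h^*=0$ gives $E_u=1$. By (5) this implies $\alpha\lambda^2<1$ and $E_v=1$, contrary to the assumption. ∎

**Example (Whitening a square matrix).** When $\alpha=1$, the matrix $\Sigma$ has unit diagonal. Integration against $\mu(ds)=\pi^{-1}\sqrt{4-s^2}\,ds$ gives its off-diagonal entry
$$c(\lambda)=\tfrac2\pi\big[\lambda^{-1/2}+(1-\lambda^{-1})\arctan\sqrt\lambda\big].$$
This function is analytic across the spectral threshold $\lambda=1$. If the priors are centered and one of them is Gaussian, then $h^*=0$ and recovery is impossible however large $\lambda$ is. If both priors are uniform on $\{\pm1\}$, then $J(0)\le2\log2$, while $\Phi(0)=-\frac12\log(1-c^2)$ and $c>1-1/\lambda$. Recovery from the whitened matrix is then possible for all $\lambda\ge32$.

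## 3 Proof technique

A summary is not an additive Gaussian channel, so the interpolation used in [11] is not available. We change the prior instead, one coordinate at a time, as in Lindeberg's method.

Rotation invariance and overlap concentration imply that the data act on a single coordinate as a scalar Gaussian channel, of some strength $\gamma$. This is a projection theorem of the Diaconis–Freedman type [5], an idea that also underlies [17]. We obtain overlap concentration by optimizing over a small perturbation, as in Mourrat's contact-point argument [13].

We never identify $\gamma$. Replacing a Gaussian coordinate of precision $1+h$ by one of law $P$ adds at most $\Lambda_P(h)$ to the information, whatever $\gamma$ is. This gives the upper bound.

For the lower bound we go in the opposite direction, and use Lemma 1 to choose each precision so that the current $\gamma$ is the maximizer. The resulting Gaussian coordinates have unequal precisions. We equalize them in pairs by the same rule. Each step yields an inequality valid for all $\gamma$ simultaneously, so the inequalities telescope.

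## 4 A directional model

It is convenient to let the data depend only on the directions of $U$ and $V$. Fix $\varepsilon$. Constants $C$ depend only on $\alpha,\lambda,\varepsilon$ and the priors.

A *configuration* $\pi$ is the law of a triple $(U,V,W)$, where $W$ is a collection of *hints* known to the statistician. The directional model observes $D=(T,S_u,S_v)$, built from
$$Y=\sqrt{\lambda m}\,\hat U\hat V^\top+Z,\qquad S_u=\sqrt{\varepsilon_un}\,\hat U+Z_u,\qquad S_v=\sqrt{\varepsilon_vm}\,\hat V+Z_v .$$
Under pure noise, $s$, $A$ and $B$ are independent and $A,B$ are Haar. The likelihood ratio of the directions $(x,y)$ against pure noise is therefore
$$L_D(x,y)=c_n\,e^{\sqrt{\varepsilon_un}\langle S_u,x\rangle+\sqrt{\varepsilon_vm}\langle S_v,y\rangle}\int_H\exp\Big(\sqrt{\lambda mn}\sum_is_i\,(k_u^\top A^\top x)_i\,(k_v^\top B^\top y)_i\Big)dk,\tag{6}$$
where $c_n=e^{-(\lambda m+\varepsilon_un+\varepsilon_vm)/2}$.

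Let $N_D=1+s_1+(|S_u|+|S_v|)/\sqrt n$, so that $\mathbb EN_D^2\le C$. The function $\log L_D$ is bounded by $CnN_D$ and is $CnN_D$-Lipschitz. A pair of rotations $O=(O_u,O_v)$ acts on $D$ in the natural way, and $L_{OD}(O_ux,O_vy)=L_D(x,y)$. Set
$$\mathcal Z_\pi(D)=\int L_D(\hat u,\hat v)\,\pi(du,dv\mid W),\qquad\iota_\pi=\log\frac{L_D(\hat U,\hat V)}{\mathcal Z_\pi(D)},\qquad I(\pi)=\mathbb E\iota_\pi=I(U,V;D\mid W).$$
Adjoining independent hints changes none of these quantities.

**Lemma 3 (Continuity).** *Let $\pi$ and $\pi'$ be coupled with the same hints, and let $\Delta=|\hat U-\hat U'|+|\hat V-\hat V'|$. Then $|I(\pi)-I(\pi')|\le Cn\|\Delta\|_{L^2}$. Moreover, the data can be coupled so that $\mathbb E|\iota_\pi-\iota_{\pi'}|\le Cn\|\Delta\|_{L^2}+2$.*

*Proof.* Let $O$ consist of the planar rotations sending $(\hat U,\hat V)$ to $(\hat U',\hat V')$, and put $D'=OD$. Then
$$\iota_\pi-\iota_{\pi'}=\log\frac{\mathcal Z_{\pi'}(D')}{\mathcal Z_\pi(D)}\le CnN_D\Delta+\log\frac{\mathcal Z_{\pi'}(D)}{\mathcal Z_\pi(D)} .$$
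The last ratio has mean $1$. Its logarithm therefore has non-positive mean, and the positive part of the logarithm has mean at most $1$. Now exchange $\pi$ and $\pi'$. ∎

We apply this lemma together with the bound $|\hat u-\hat u'|\le2\min(1,|u-u'|/|u|)$.

A *source* is the law of one coordinate together with its hint. We use three kinds:

- $P_U$ or $P_V$, with no hint.
- $\mathcal G_h$, the coordinate $(\sqrt h\,\xi+\xi')/\sqrt{1+h}$ with hint $\xi$, where $\xi,\xi'$ are independent standard Gaussians. This is a standard Gaussian already observed at strength $h$. We put $i_{\mathcal G_h}=g_h$.
- An *anchor*, the known value $(\kappa n+\sqrt n\,\xi)^{1/2}$, where $\xi$ is uniform on $[0,1]$ and $\kappa\in(0,\frac14)$ is fixed.

In a *product configuration* all coordinates are independent sources. Either there are no anchors, or $U_1$ and $V_1$ are the only anchors.

**Lemma 4 (Concentration).** *For every sequence of product configurations, $\mathbb E|\iota_\pi-I(\pi)|=o(n)$.*

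The proof is in Appendix B.

Without anchors, $|U|-\sqrt n$ and $|V|-\sqrt m$ are tight. The conditional means of $(Y,S_u,S_v)$ in the directional and original models are then at distance $O_P(1)$. Hence the joint laws of all the variables in the two models are *mutually contiguous*.

**Lemma 5.** *For every sequence of product configurations without anchors, $I(\pi)$ differs by $o(n)$ from the mutual information $I(U,V;T,S^\varepsilon\mid W)$ of the original model.*

*Proof.* Let $\iota^o$ be the information density of the original model. Both $e^{\iota^o}$ and $e^{\iota_\pi}$ are probability densities with respect to $\pi(\cdot\mid W)$. So $e^{\iota_\pi-\iota^o}$ has mean $1$ in the original model, and $e^{\iota^o-\iota_\pi}$ has mean $1$ in the directional model. Markov's inequality, contiguity and Lemma 4 give $(\iota^o-I(\pi))/n\to0$ in probability in the original model.

Let $\ell$ be the log-likelihood ratio of $(Y,S^\varepsilon)$ given $(U,V)$ against pure noise. Then $\mathbb Ee^{-\iota^o}=\mathbb Ee^{\iota^o-\ell}=1$, and $\ell/n$ is bounded in $L^2$. Hence $\iota^o/n$ is uniformly integrable, and the lemma follows. ∎

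## 5 Proof of Theorem 1

### 5.1 Adding a small perturbation

Fix $\kappa$ and $\bar h<\infty$. We split the coordinates of $U$ into three groups:

- one anchor;
- a *reservoir* of $\lfloor\kappa n\rfloor$ or $\lfloor\kappa n\rfloor+1$ coordinates, with source $\mathcal G_{\eta_u}$;
- an even number of *free* coordinates, whose sources are $P_U$ or $\mathcal G_h$ with $h\le\bar h$.

We split the coordinates of $V$ in the same way, using $\eta_v$ and $P_V$. From now on $\pi=(\pi_k)$ denotes the list of free sources, and $I(\pi,\eta)$ the mutual information. Define
$$\tilde I(\pi)=\min_{\eta\in[0,2]^2}\big\{I(\pi,\eta)+n|\eta-(1,1)|^2\big\}.$$
By the I-MMSE relation, the partial derivatives of $I(\pi,\cdot)$ are at most $(\kappa n+1)/2$ in absolute value. The minimizers therefore lie in $[\frac12,\frac32]^2$.

**Proposition 3 (Replacement).** *There are a constant $\bar\gamma$, depending on $\kappa$ but not on $\bar h$, and a sequence $r_n\to0$ with the following property. For every $\pi$ there is $\gamma_u(\pi)\in[0,\bar\gamma]$ such that, whenever $\pi'$ differs from $\pi$ in at most two free sources of $U$,*
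$$\tilde I(\pi')\le\tilde I(\pi)+\sum_k\big(i_{\pi_k'}-i_{\pi_k}\big)(\gamma_u(\pi))+r_n .$$
*The same holds for $V$, with a number $\gamma_v(\pi)$.*

To define $\gamma_u(\pi)$, fix a minimizer $\eta$ for $\pi$. Let $v_n$ be the posterior mean squared error per coordinate in the reservoir of $U$. We take $\gamma_u(\pi)$ to be the projection of $1/v_n-1-\eta_u$ onto $[0,\bar\gamma]$.

It suffices to prove the inequality, with error $o(1)$, along a subsequence of an arbitrary sequence of pairs $(\pi,\pi')$. We may thus assume that $\eta_u\to\eta_*$, that $v_n\to v$, and that the sources being exchanged converge. We may also assume that $I(\pi,(\cdot,\eta_v))/n$ converges uniformly on $[0,2]$.

### 5.2 Overlap concentration

Let $X\in\mathbb R^M$ be the reservoir of $U$.

**Lemma 6.** *Change at most two free sources of $\pi$, keeping the same $\eta$. Then two independent posterior samples $x^1,x^2$ of $X$ satisfy $\langle x^1,x^2\rangle/M\to1-v$ in probability.*

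*Proof.* Call the new list $\pi^\circ$. Realize the reservoir hints as $y_t=tX+B_t$ at time $t=\eta_u$, where $B$ is a Brownian motion. Let $m_t$ and $C_t$ be the mean and covariance of $X$ given $D$, $y_t$ and the other hints. The function
$$f_n(t)=I(\pi^\circ,(t,\eta_v))+\tfrac M2\log(1+t)$$
satisfies $f_n'=\frac12\mathbb E|X-m_t|^2$ and $f_n''=-\frac12\mathbb E\|C_t\|_F^2$.

By Lemma 3, $f_n/n$ has the same concave limit $f$ for $\pi^\circ$ as for $\pi$. By the choice of $\eta$, the function $f(t)-\frac\kappa2\log(1+t)+(t-1)^2$ is minimal at $\eta_*$. A concave function touched from below by a smooth function is differentiable at the point of contact. Writing $m=m_{\eta_u}$, we deduce that
$$\tfrac1M\mathbb E|X-m|^2\to v,\qquad e(\tau):=\limsup_n\tfrac1n\mathbb E|m_{\eta_u+\tau}-m|^2\xrightarrow[\tau\downarrow0]{}0 .$$

Some $t\in[\eta_u,\eta_u+\tau]$ satisfies $\mathbb E\|C_t\|_F^2\le M/\tau$. The law of total covariance gives
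$$\mathbb E\|C_{\eta_u}\|_{\rm op}\le\sqrt{M/\tau}+\mathbb E|m_t-m|^2 .$$
Hence $\mathbb E\|C_{\eta_u}\|_{\rm op}=o(n)$. It follows that $\langle x^1-m,x^2-m\rangle$ and $\langle m,x^1-m\rangle$ are $o_P(n)$.

Add to $\iota$ the information density between $X$ and $y_t$, which is a sum of i.i.d. terms. By the pointwise I-MMSE identity [18], the increment of this total between $\eta_u$ and $\eta_u+\tau$ equals
$$\tfrac12\int_{\eta_u}^{\eta_u+\tau}|X-m_t|^2dt+\int_{\eta_u}^{\eta_u+\tau}\langle X-m_t,dB_t\rangle .$$
By Lemma 4 the increment fluctuates by $o(n)$ in $L^1$, and the stochastic integral is $O(\sqrt n)$ in $L^2$. Therefore
$$\limsup_n\tfrac1n\mathbb E\big||X-m|^2-\mathbb E|X-m|^2\big|\le C\sqrt{e(\tau)} .$$
Letting $\tau\downarrow0$ gives $|X-m|^2/M\to v$. Since $|X|^2/M\to1$ and $(X,m)$ has the law of $(x^1,m)$, we get $|m|^2/M\to1-v$. The lemma follows. ∎

### 5.3 The cavity computation

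Let $k$ be one of the free coordinates to be changed. The other one may already have been changed. Let $\mathcal O$ consist of $D$ and all hints except that of $U_k$, and let $Q_x$ be the law of $\mathcal O$ given $U_k=x$. This law does not depend on the source at $k$. The anchor ensures that $|U|^2\ge\kappa n$, so data processing from $(Y,S_u,S_v)$ gives
$$\mathrm{KL}(Q_x\,\|\,Q_{x'})\le C_\kappa(x-x')^2 .\tag{7}$$
We set $\bar\gamma=e^{4C_\kappa}$.

**Lemma 7.** *The number $\gamma=1/v-1-\eta_*$ lies in $[0,\bar\gamma]$. If $U_k$ has law $p_n$, and $p_n\to p$ in the Wasserstein distance $W_2$, then $I(U_k;\mathcal O)\to i_p(\gamma)$.*

*Proof.* First give $U_k$ the source $\mathcal G_{\eta_u}$. The joint law of signal, hints and data is then invariant under rotations of the $M+1$ coordinates $(X,U_k)$. So is the joint law of any number of posterior samples. By Lemma 6, their $k$-th coordinates converge to a centered Gaussian vector with variances $1$ and covariances $1-v$. The posterior of $U_k$ thus converges in law, as a random measure, to a Gaussian of variance $v$ with a random center.

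This posterior is proportional to $e^{yx-\eta_ux^2/2}\nu_n(dx)$, where $y$ is the hint and $\nu_n$ is the posterior given $\mathcal O$ alone. The random measures $\nu_n$ have mean $\mathcal N(0,1)$, so they are tight. The tilt is a continuous operation because $\eta_*>0$. Every limit $\nu$ is therefore Gaussian with variance $1/(1+\gamma)$, where for the moment $\gamma=\infty$ is allowed.

Since $\mathbb E\nu=\mathcal N(0,1)$, we have $\gamma\ge0$, and the center of $\nu$ has law $\mathcal N(0,\frac\gamma{1+\gamma})$. Thus $\nu_n$ converges in law to the posterior of the scalar channel of strength $\gamma$. Lower semicontinuity of relative entropy and (7) give $\frac12\log(1+\gamma)\le2C_\kappa$, so $\gamma\le\bar\gamma$.

Now let $U_k\sim p_n$. Partition $\mathbb R$ into finitely many intervals, of positive $p$-mass and with $p$-null endpoints, so that the average variance within a cell is at most $\tau$ under $p$. Let $\ell$ be the cell containing $U_k$. By (7),
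$$0\le I(U_k;\mathcal O)-I(\ell;\mathcal O)=I(U_k;\mathcal O\mid\ell)\le2C_\kappa\tau+o(1).$$

Replace the conditional law in each cell by a fixed law with a continuous, compactly supported density, at $W_1$-distance at most $\tau'+o(1)$. By (7) and Pinsker's inequality, the law of $(\ell,\mathcal O)$ moves by $O(\tau')+o(1)$ in total variation. Since $\ell$ takes finitely many values, $I(\ell;\mathcal O)$ is uniformly continuous in total variation.

After this replacement, the law of $\mathcal O$ given $\ell$ has density $\int\varphi_\ell\,d\nu_n$ with respect to its law under the Gaussian prior, where $\varphi_\ell$ is bounded and continuous. So $I(\ell;\mathcal O)$ is the expectation of a bounded continuous function of $\nu_n$, and it converges to the same quantity for the scalar channel. Both approximations are also valid for that channel. We conclude by letting $\tau'\to0$ and then $\tau\to0$. ∎

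*Proof of Proposition 3.* By the chain rule, the mutual information at $\eta$ is
$$I(U_k;\mathcal O\mid\text{hint of }U_k)+I(U,V;D\mid W,U_k).\tag{8}$$
For a source $P$ at $k$, the first term is $i_P(\gamma)+o(1)$ by Lemma 7. When there is a hint, we condition on it and use bounded convergence, which (7) permits.

Given $U_1=a$ and $U_k=x$, the remaining information is a function $\tilde\phi(a^2+x^2)$, by rotation invariance in the plane of these two coordinates. By Lemma 3, $\tilde\phi$ is $(C/\kappa)$-Lipschitz on $[\kappa n,\infty)$. The second term of (8) is therefore $\mathbb E\phi(U_k^2)$, where
$$\phi(r)=\int_0^1\tilde\phi(\kappa n+\sqrt n\,\xi+r)\,d\xi .$$
The derivative $\phi'$ is Lipschitz with constant $2C/(\kappa\sqrt n)$. Every free source has second moment $1$ and bounded fourth moment, so
$$\mathbb E\phi(U_k^2)=\phi(0)+\phi'(0)+o(1)$$
whatever the source.

Changing the source at $k$ thus changes (8) by $(i_{\pi'_k}-i_{\pi_k})(\gamma)+o(1)$. A second change has the same effect with the same $\gamma$, since Lemma 6 allows two modifications. Finally, $\tilde I(\pi')-\tilde I(\pi)\le I(\pi',\eta)-I(\pi,\eta)$, and $\gamma_u(\pi)\to\gamma$. ∎

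### 5.4 The upper bound

Let $\pi^P$ have free sources $P_U$ and $P_V$, and let $\pi^h$ have free sources $\mathcal G_{h_u}$ and $\mathcal G_{h_v}$. We remove the anchors and reservoirs with Lemma 3, and then apply Lemma 5. This gives, uniformly in $h\in[0,\bar h]^2$,
$$\begin{aligned}\tilde I(\pi^P)/n&=J_n(\varepsilon)+O(\sqrt\kappa)+o(1),\\ \tilde I(\pi^h)/n&=G(\varepsilon+h)-\tfrac12\log(1+h_u)-\tfrac\alpha2\log(1+h_v)+O(\sqrt\kappa)+o(1).\end{aligned}\tag{9}$$
The constants in $O(\sqrt\kappa)$ do not depend on $\bar h$.

Fix $h$, and pass from $\pi^h$ to $\pi^P$ one coordinate at a time. Proposition 3 gives
$$\tilde I(\pi^P)\le\tilde I(\pi^h)+n\Lambda_U(h_u)+m\Lambda_V(h_v)+(n+m)r_n .$$
Letting $n\to\infty$ and then $\kappa\to0$, we obtain
$$\limsup_n J_n(\varepsilon)\le G(\varepsilon+h)+\Theta_U(h_u)+\alpha\Theta_V(h_v).$$

### 5.5 The lower bound

Take $\bar h=\max(\chi_U(\bar\gamma),\chi_V(\bar\gamma))$, with $\chi$ as in Lemma 1. We use two moves on the current list $\pi$, both with $\gamma_0=\gamma_u(\pi)$.

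1. Replace one source $P_U$ by $\mathcal G_{\chi_U(\gamma_0)}$.
2. Replace two sources $\mathcal G_{h'},\mathcal G_{h''}$ by two copies of $\mathcal G_h$, where
$$\frac2{1+h+\gamma_0}=\frac1{1+h'+\gamma_0}+\frac1{1+h''+\gamma_0}.$$

By Lemma 1, in both cases $\sum_k(i_{\pi_k}-i_{\pi'_k})$ is maximal at $\gamma_0$. Proposition 3 therefore gives
$$\tilde I(\pi)\ge\tilde I(\pi')+\sum_k\big(i_{\pi_k}-i_{\pi_k'}\big)(\gamma)-r_n\qquad\text{for every }\gamma\ge0.\tag{10}$$

Start from $\pi^P$ and apply move 1 to every free coordinate of $U$. Then perform $L$ rounds. In each round, sort the parameters, match the lower half with the upper half, and apply move 2 to each pair in turn.

In move 2, $h$ is the average of $h'$ and $h''$ with weights proportional to $(1+h'+\gamma_0)^{-1}$ and $(1+h''+\gamma_0)^{-1}$. Both weights are at least $c=1/(2+\bar h)$. Suppose that the parameters lie in $[a,b]$ before a round, with median $z$. After the round they lie in $[(1-c)a+cz,\ (1-c)b+cz]$. After $L$ rounds they are therefore all within $\theta=\bar h(1-c)^L$ of a single value $h_u$.

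Do the same for $V$, obtaining a value $h_v$, and call the final list $\pi^{\rm fin}$. Sum (10) over all the moves, using one value of $\gamma$ for $U$ and another for $V$. The sums telescope. Since $|g_h-g_{h'}|\le|h-h'|/2$, optimizing over the two values gives
$$\tfrac1n\tilde I(\pi^P)\ge\tfrac1n\tilde I(\pi^{\rm fin})+(1-\kappa)\Lambda_U(h_u)+(\alpha-\kappa)\Lambda_V(h_v)-C\theta-o(1).\tag{11}$$

The left side is at most $C$, and $\tilde I\ge0$. So, for $\theta\le1$, (11) shows that $\Lambda_U(h_u)+\Lambda_V(h_v)\le C$, with $C$ independent of $\kappa$. We may thus drop the terms in $\kappa$ at a cost $O(\kappa)$.

Coupling the Gaussian sources through the same variables $\xi,\xi'$, Lemma 3 gives $|\tilde I(\pi^{\rm fin})-\tilde I(\pi^h)|\le Cn\sqrt\theta+o(n)$. Together with (9), this yields
$$\liminf_nJ_n(\varepsilon)\ge\inf_h\big\{G(\varepsilon+h)+\Theta_U(h_u)+\alpha\Theta_V(h_v)\big\}-C\sqrt\kappa-C\sqrt\theta .$$
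Let $L\to\infty$ and then $\kappa\to0$.

### 5.6 The final part

It remains to locate the minimizers. Under Gaussian priors, revealing $Y$ and $V$ can only reduce the error on $U$. With Jensen's inequality this gives
$$2\partial_uG_n(h)\ge(1+h_u+\lambda m/n)^{-1},\qquad\text{and likewise}\qquad2\partial_vG_n(h)\ge\tfrac mn(1+h_v+\lambda)^{-1}.$$
Let $\gamma_1>\alpha\lambda+\varepsilon_u+\varepsilon_v$ and $R=\max(\chi_U(\gamma_1),\chi_V(\gamma_1))$. For $h\ge R$, Lemma 1 allows us to restrict the suprema in $\Theta_U(h)$ and $\Theta_V(h)$ to $\gamma\ge\gamma_1$. Their slopes there are thus at least $-\frac12(1+h+\gamma_1)^{-1}$. So the function in (4) is strictly increasing in each variable beyond $R$. This completes the proof of Theorem 1. ∎

*Proof of Proposition 2.* For the first claim, contiguity allows us to work in the directional model, with $\varepsilon=0$. Let $\mathcal Z$ be the partition function for $P_U,P_V$, and let $\mathcal Z_0$ be the one for uniform directions. The law of $L_D(\hat U,\hat V)/\mathcal Z_0$ does not depend on the priors. By Lemmas 4 and 5 and Theorem 1,
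$$\tfrac1n\log(\mathcal Z/\mathcal Z_0)\to\Phi(0)-\min\Phi>0\quad\text{in probability}.$$

Condition on $s$, $U$, $V$, $z=A^\top\hat U$ and $w=B^\top\hat V$, and assume that $s_1\le C$. For fixed $(x,y)$, the pair $(A^\top x,B^\top y)$ is uniform on a product of two spherical slices, at heights $\langle x,\hat U\rangle$ along $z$ and $\langle y,\hat V\rangle$ along $w$. The slices with both heights in $[-\theta,\theta]$ carry at least half of the uniform measure. By the Lipschitz bound, the averages of $L_D$ over them agree up to a factor $e^{C\theta n}$.

The pairs $(x,y)$ with both overlaps at most $\theta$ therefore contribute at most $2e^{C\theta n}\mathcal Z_0$ to $\mathcal Z$ in conditional mean. For small $\theta$, Markov's inequality shows that their posterior mass tends to $0$. A posterior sample thus achieves recovery.

For the second claim, let $x$ be a unit vector computed from $T$. With side information of strength $t$, the estimator $x\langle x,S_u\rangle/\sqrt t$ of $U$ has error $n-\mathbb E\langle x,U\rangle^2+1/t$. Hence $\limsup\frac1n\mathbb E\langle x,U\rangle^2\le1-E_u=0$. The same holds for $V$. ∎

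## 6 Proof of Theorem 2

In this section the priors are standard Gaussian. Let $\rho_s$ be the law of $(\zeta,\omega)=(A^\top U,B^\top V)$ given $(s,A,B)$. By Bayes' rule its density is proportional to
$$\exp\Big(-\frac{|\zeta|^2+|\omega|^2}2+\sqrt\lambda\sum_{i\le n}s_i\zeta_i\omega_i-\frac\lambda{2n}|\zeta|^2|\omega|^2\Big),\tag{12}$$
which depends only on $s$. Given $s$, the frames are Haar.

Observing $T$ is equivalent to observing $s$ and a uniform element of the coset. In the coordinates of that element, the posterior is $\rho_s^H$, the average of $\rho_s$ over $H$. Writing $\mathsf H$ for differential entropy, we get
$$nG_n(h)=\mathbb E\,\mathcal D_h(\rho_s^H),\qquad\mathcal D_h(\rho):=\tfrac{n+m}2\log(2\pi e)-\mathsf H(X\mid S^h),\quad X\sim\rho .$$

Let $\mathcal F(\rho)$ denote the Fisher information. By de Bruijn's identity, for every $t>0$,
$$\mathcal D_h(\rho)=I(X;S^h)-I(X;S^{(t,t)})+\tfrac{n+m}2\log t+O(\mathcal F(\rho)/t).\tag{13}$$
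Convexity of $\mathcal F$ and (12) give $\mathbb E\mathcal F(\rho_s^H)\le\mathbb E\mathcal F(\rho_s)\le Cn$.

By Polyanskiy and Wu [16], the mutual informations of two inputs $X,X'$ through a Gaussian channel of fixed strength differ by at most
$$C\big(\sqrt n+\|X\|_{L^2}+\|X'\|_{L^2}\big)W_2(X,X').$$
Averaging over $H$ does not increase $W_2$. So, at a cost $o(n)$, we may replace $\rho_s^H$ by $\bar\rho^H$ in the two mutual informations of (13), where $\bar\rho$ is the law in Lemma 8 below.

A uniformly rotated $N\times k$ matrix, with $k\le2$ and Gram matrix $N(\Sigma'+o(1))$, is within $o(\sqrt N)$ in $W_2$ of a matrix with i.i.d. $\mathcal N(0,\Sigma')$ rows. This follows from the polar decomposition of a Gaussian matrix. Up to $o(\sqrt n)$ in $W_2$, the law $\bar\rho^H$ is therefore the following product.

- **(a)** The law $\bar\rho$ itself.
- **(b)** The first $r$ pairs are as in $\bar\rho$. The other coordinates of $\zeta$ are $\mathcal N(0,\sigma_u^2)$, and the other coordinates of $\omega$ are $\mathcal N(0,\sigma_v^2)$.
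- **(c)** All $n$ pairs are $\mathcal N(0,\Sigma)$. The last $m-n$ coordinates are as in $\bar\rho$.
- **(d)** As in $\bar\rho$, with the correlation of each pair multiplied by an independent uniform sign.

In cases (a), (b) and (d), the first pair takes at most four values. It contributes $O(1)$ to both mutual informations, and we may replace it by a standard Gaussian pair. The resulting product law $\hat\rho$ has Fisher information $O(n)$. Applying (13) to $\hat\rho$, and letting $n\to\infty$ and then $t\to\infty$, gives $G_n(h)-\mathcal D_h(\hat\rho)/n\to0$.

The functional $\mathcal D_h$ is additive over independent blocks. A Gaussian block of precision $K$ contributes $\frac12\log\det(K+\mathbf h)$, which gives (a), (b) and (c). For a pair $X$ with a hidden sign $e$,
$$\mathsf H(X\mid S^h)=\mathsf H(X\mid S^h,e)+I(e;X)-I(e;S^h).$$
The last two informations are $j(\rho_\infty)$ and $j(\rho_h)$, which gives (d). In each case the partial derivatives of the limit are integrals of one- or two-dimensional minimal errors, so they are continuous on $\mathbb R_+^2$. ∎

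## Appendix A: The signal in the singular bases

For $2\le i\le n$, let $\bar s_i$ be the point of the support of $\mu$ with $\mu(s>\bar s_i)=i/n$. Let $\bar s_1$ be the limit of $s_1$, which exists by [3]. Let $\bar\rho$ be the law with the following independent blocks:

- $(\zeta_1,\omega_1)=\pm\big(\sqrt{nq_u^0},\sqrt{mq_v^0}\big)$, with a uniform sign;
- $(\zeta_i,\omega_i)\sim\mathcal N(0,K(\bar s_i)^{-1})$ for $2\le i\le n$;
- $\omega_j\sim\mathcal N(0,(1+\lambda)^{-1})$ for $j>n$.

**Lemma 8.** *For Gaussian priors, $\|s-\bar s\|_\infty\to0$ in every $L^p$, and $\mathbb E\,W_2^2(\rho_s,\bar\rho)=o(n)$.*

*Proof.* The matrix $YY^\top$ is the sum of a Wishart matrix with $m-1$ degrees of freedom and a non-negative matrix of rank one. The first claim follows from interlacing, the Marchenko–Pastur law, the convergence of the extreme eigenvalues [1], and the bounded moments of $s_1$.

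We use the identity
$$|\zeta|^2|\omega|^2=(|\zeta|^2-n)(|\omega|^2-\alpha n)+\alpha n|\zeta|^2+n|\omega|^2-\alpha n^2 .$$
Condition on $s,\zeta_1,\omega_1$. By (12), the log-density of the remaining coordinates with respect to the Gaussian part of $\bar\rho$ is, up to a constant,
$$\sqrt\lambda\sum_{i\ge2}(s_i-\bar s_i)\zeta_i\omega_i-\frac\lambda{2n}(|\zeta|^2-n)(|\omega|^2-\alpha n).$$
Since $|\zeta|=|U|$ and $|\omega|=|V|$, the expected squared norm of its gradient is $o(n)$. The reference Gaussian has uniformly bounded covariance, because $\alpha\lambda^2\ne1$. The Gaussian logarithmic Sobolev and transport inequalities [8] bound $W_2^2$ by a constant times this relative Fisher information.

For the first pair, (2) gives $\zeta_1^2/n\to q_u^0$ and $\omega_1^2/m\to q_v^0$. Changing the sign of $\omega_1$ in (12) shows that $\mathbb P(\zeta_1\omega_1<-t\mid s)\le e^{-2\sqrt\lambda s_1t}$. The overall sign is uniform given $s$, because (12) is even. ∎

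Comparing second moments in Lemma 8 proves (5).

## Appendix B: Proof of Lemma 4

Suppose first that there are anchors. Put $z=A^\top\hat U$ and $w=B^\top\hat V$. The three blocks
$$\Xi_1=(s,z,w),\qquad\Xi_2=(Z_u,Z_v)/\sqrt n,\qquad\Xi_3=(U,V,W)/\sqrt n$$
are independent, and the law of $\Xi_1$ does not depend on the configuration. Given $\Xi=(\Xi_1,\Xi_2,\Xi_3)$, the pair $(A,B)$ is uniform on the fiber $\{Az=\hat U,\ Bw=\hat V\}$.

Since $|\iota|/n\le CN_D$, it suffices to prove concentration in probability. We work on the event that $s_1$ and $|\Xi_2|$ are bounded by a large constant. On this event, (6) shows that $\iota/n$ is bounded and Lipschitz in $A,B,s,\Xi_2,\Xi_3$, with a constant depending on $\kappa$. Here $A$ and $B$ carry the operator norm, $s$ the supremum norm, and the other variables the Euclidean norm. For the dependence on the hints, note that a sample from $\pi(\cdot\mid W)$ is a Lipschitz function of $W$ plus an independent vector, and that both of its factors have norm at least $\sqrt{\kappa n}$.

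*The frames.* Lipschitz functions on $SO(N)$ have variance $O(1/N)$ [8]. So $\iota/n$ concentrates on each connected component of the fiber. To compare components, let $R_a$ be the reflection along a unit vector $a\perp\hat U$. The map $A\mapsto R_aA$ exchanges components and preserves $L_D(\hat U,\hat V)$. By Jensen's inequality it lowers $\log\mathcal Z$ by at most $Cn$ times the posterior mean of $|\langle a,x\rangle|$. Averaged over a uniform $a$, this is $O(\sqrt n)$. The same bound holds in the reverse direction, and for $B$. Hence $\iota/n-f(\Xi)\to0$ in probability, where $f(\Xi)=\mathbb E[\iota/n\mid\Xi]$.

*The three blocks.* Nearby fibers are mapped to each other by left and right multiplication by rotations close to the identity, so $f$ is Lipschitz. It is even in $(z,w)$, because (6) is unchanged under $(A,B)\mapsto(-A,-B)$. Extend $f$ to the ambient space, keeping it bounded, Lipschitz and even. By the Efron–Stein inequality, it is enough to show that such functions have vanishing variance in each block separately.

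- For $\Xi_1$, contiguity reduces the claim to the original model with Gaussian priors. By Lemma 8 and evenness, we may then replace $\Xi_1$ by $\bar s$ together with a Gaussian vector of covariance $O(1/n)$. Gaussian concentration applies.
- For $\Xi_2$, Gaussian concentration applies directly.
- For $\Xi_3$, the anchors are deterministic up to $o(1)$. Truncating the other coordinates at level $b$ moves $\Xi_3$ by $O(1/b)$ in $L^2$. For the truncated vector, the squared distance is at most $Cb^2/n$ times the Hamming distance, and product measures concentrate in normalized Hamming distance [8]. Let $n\to\infty$ and then $b\to\infty$.

This proves the lemma when there are anchors. When there are none, replace $U_1$ and $V_1$ by anchors. Lemma 3 gives $\limsup\frac1n\mathbb E|\iota_\pi-I(\pi)|\le C\sqrt\kappa$, and $\kappa$ is arbitrary. ∎

## References

[1] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices.* Springer, 2010.

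[2] J. Barbier, F. Camilli, Y. Xu and M. Mondelli. Information limits and Thouless–Anderson–Palmer equations for spiked matrix models with structured noise. arXiv:2405.20993.

[3] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111, 2012.

[4] Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma and H. Zhang. Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797.

[5] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 1984.

[6] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51, 2005.

[7] D. Guo, Y. Wu, S. Shamai and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* 57, 2011.

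[8] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[9] T. Lesieur, F. Krzakala and L. Zdeborová. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. *Allerton*, 2015.

[10] Y. Li, Z. Fan, S. Sen and Y. Wu. Random linear estimation with rotationally-invariant designs: asymptotics at high temperature. *IEEE Trans. Inf. Theory* 70, 2024.

[11] L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

[12] R. Monasson and D. Villamaina. Estimating the principal components of correlation matrices from all their empirical eigenvectors. arXiv:1503.00287.

[13] J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. *Probab. Math. Phys.* 2, 2021.

[14] R. R. Nadakuditi. When are the most informative components for inference also the principal components? arXiv:1302.1232.

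[15] M. Opper and O. Winther. Expectation consistent approximate inference. *J. Mach. Learn. Res.* 6, 2005.

[16] Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory* 62, 2016.

[17] G. Reeves. Additivity of information in multilayer networks via additive Gaussian noise transforms. arXiv:1710.04580.

[18] K. Venkat and T. Weissman. Pointwise relations between information and estimation in Gaussian noise. *IEEE Trans. Inf. Theory* 58, 2012.

[19] X. Zhong, C. Su and Z. Fan. Empirical Bayes PCA in high dimensions. *J. R. Stat. Soc. B* 84, 2022.
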